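# OPTIMALITY OF ACYCLIC SHAPE-PARTITIONS AND AN EXACT CONDITION FOR SYMMETRIC CLUSTERING LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of a finite set in $\mathbb R^d$ is nested if no two parts each have a point in the relative interior of the other's convex hull. It is acyclic if this relation has no cycle of any length. Boros and Hwang gave a sufficient condition for an optimal partition with prescribed part sizes to be nested. Subject to a nondegeneracy clause that their theorem also needs, we weaken the hypothesis and strengthen the conclusion to acyclicity. The new condition is exact for clustering around centers in dimension $d\ge2$ with a continuous even loss that increases strictly along rays. For such a loss, optimal partitions are always nested if and only if, in suitable linear coordinates, the loss is $\varphi(|x|)$ with $r/\varphi'(r)$ convex and nondecreasing. For the $q$th power of the distance this means $0<q\le1$ or $q=2$. If the parts may carry arbitrary positive weights, only the quadratic and Welsch losses remain. We also answer negatively a question of Boros and Hwang on passing from two parts to three.

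**Key words.** clustering, nested partitions, acyclic partitions, robust losses

**AMS subject classifications.** 62H30, 05A18, 52A20

## 1. Introduction

Suppose that a finite set $X$ of distinct points of $\mathbb R^d$ is to be divided into parts $\pi_1,\ldots,\pi_p$ so as to minimize a cost $F(\pi)$. The positive sizes $n_1,\ldots,n_p$ of the parts, called the *shape*, are given. We call this a *shape-partition problem*, and we ask what geometric structure its solutions must have.

Write $\operatorname{conv}^*(S)$ for the relative interior of the convex hull of $S$. A part $\pi_j$ *penetrates* another part $\pi_i$ if $\pi_j\cap\operatorname{conv}^*(\pi_i)\ne\emptyset$. A partition is *nested* if no two parts penetrate each other. It is *acyclic* if penetration has no directed cycle, that is, if the parts can be listed so that none penetrates an earlier one. It is *consecutive* if the sets $\operatorname{conv}^*(\pi_i)$ are pairwise disjoint.

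Consecutive optima in $\mathbb R^d$ were studied by Barnes, Hoffman, and Rothblum [2]. Nested partitions, and orderings of the parts as above, go back to Boros and Hammer [3]. Boros and Hwang [4] proved that an optimal shape-partition is nested when the cost of interchanging two points has convex superlevel sets in one of its arguments. Golany, Hwang, and Rothblum [7] later obtained separation by spheres for costs that depend on the sizes, the vector sums, and the sums of squared norms of the parts. The general cost families in [7] and the multidimensional applications in [4] are thus built from first and second moments. For much more general costs, optimal partitions are induced by generalized Voronoi diagrams [1, 5], but this does not tell us whether they are nested.

All applications in [4] have the form

$$F(\pi)=\sum_{i=1}^p w_i\inf_{c\in\mathbb R^d}\sum_{x\in\pi_i}\ell(x-c),\qquad w_i>0. \tag{1}$$

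This includes the sum of squared pairwise distances, for which $\ell(x)=|x|^2$ and $w_i=2n_i$. We call $\ell:\mathbb R^d\to\mathbb R$ a *loss* if it is continuous and even, vanishes at $0$, and increases strictly along every ray from $0$. No smoothness, convexity, or rotational symmetry is assumed. A loss is *admissible* if

$$\ell(x)=\varphi(|Ax|),\qquad \varphi(r)=\int_0^r\frac{s\,ds}{G(s)}, \tag{2}$$

where $|\cdot|$ is the Euclidean norm, $A$ is an invertible matrix, and $G:(0,\infty)\to(0,\infty)$ is convex and nondecreasing.

We first show, for an arbitrary cost, that the convexity required in [4] is needed only on suitable regions, and that it then yields acyclicity (Theorem 2.1). Our main result is that this condition is exact for the costs (1) with unit weights and $d\ge2$. If $\ell$ is admissible, every optimal shape-partition is acyclic. For any other loss, some problem with two parts has no nested optimum (Theorem 2.5). Section 3 applies this to powers of norms and to robust losses, and settles the case of arbitrary weights. It also shows that separation by spheres holds for only two families of radial losses, so the result cannot be obtained from sphere separation.

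## 2. The main results

Let $F$ be any cost function and $\pi$ a partition. A *cyclic exchange* takes distinct indices $i_1,\ldots,i_k$, $k\ge2$, and points $x_m\in\pi_{i_m}$, and moves each $x_m$ to part $i_{m+1}$, where $i_{k+1}=i_1$.

For each ordered pair $i\ne j$, choose a convex set $C_{ij}\subset\mathbb R^d$, possibly empty. Choose also a function $\Delta_{ij}$ on $\mathbb R^d\times\mathbb R^d$ such that interchanging $x\in\pi_i$ and $y\in\pi_j$ raises the cost by at most $\Delta_{ij}(x,y)$.

**THEOREM 2.1.** *Let $\pi$ be an optimal shape-partition, and assume the following.*

(A) *A cyclic exchange lowers the cost whenever $x_m\notin C_{i_mi_{m+1}}$ for all $m$.*

(B) *For $i\neq j$ and $y\in\pi_j\cap C_{ij}$, the set $K=\{x\in C_{ij}:\Delta_{ij}(x,y)\ge0\}$ is convex, $y$ is not an interior point of $K$, and $\operatorname{conv}(\pi_i)$ is not contained in the boundary of $K$.*

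*Then $\pi$ is acyclic.*

*Proof.* Suppose that $\pi_{i_{m+1}}$ penetrates $\pi_{i_m}$ all along a cycle. By (A) and optimality, $\pi_{i_m}\subset C_{i_mi_{m+1}}$ for some $m$. Put $i=i_m$ and $j=i_{m+1}$, and take $y\in\pi_j\cap\operatorname{conv}^*(\pi_i)$. Then $y\in C_{ij}$, so (B) applies.

Optimality gives $\pi_i\subset K$. Hence $\operatorname{conv}(\pi_i)\subset K$, and some $z\in\operatorname{conv}(\pi_i)$ is interior to $K$. The point $y$ either equals $z$ or lies strictly between $z$ and another point of $\operatorname{conv}(\pi_i)$. So $y$ is interior to $K$, a contradiction. □

The second paragraph is the argument of Boros and Hwang. Their Theorem 2.1 is the case $p=2$, $C_{12}=\mathbb R^d$, $C_{21}=\emptyset$ (or the reverse), in which (A) is vacuous. The last clause of (B) is automatic when $\operatorname{conv}(\pi_i)$ has dimension $d$. It is not stated in [4], but some such clause is needed there too. To see this, take collinear points in the plane, $F\equiv0$, and for $\Delta_{12}(x,y)$ the difference of the signed distances of $x$ and $y$ from the line.

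We turn to the costs (1). Penetration is preserved by invertible linear maps, so we take $A=I$ whenever $\ell$ is admissible. The next lemma supplies convexity on a half-space, which is all that Theorem 2.1 needs. For $\varphi(r)=r$ it is the familiar convexity of the region inside one sheet of a hyperboloid.

**LEMMA 2.2.** *Let $\varphi(|x|)$ be admissible, let $a\ne b$, and put $u(x)=\varphi(|x-b|)-\varphi(|x-a|)$. Then $\{u\ge t\}$ is convex for every $t\ge0$.*

*Proof.* The set $\{u\ge0\}$ is a closed half-space, with interior $\Omega=\{u>0\}$. It suffices to show that

$$u(z)\ge\min\{u(x),u(y)\}\qquad\text{for }x,y\in\Omega,\ z\in[x,y]. \tag{3}$$

Assume first that $G$ is smooth on $[0,\infty)$ with $G,G',G''>0$. If (3) fails, the minimum of $u$ on $[x,y]$ is attained at an inner point $z$. Put $\rho=|z-a|$ and $R=|z-b|$, so that $\rho<R$. Let $e$ be a unit vector along the segment. The derivative of $u$ in direction $e$ vanishes at $z$, so

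$$\frac{\langle z-a,e\rangle}{G(\rho)}=\frac{\langle z-b,e\rangle}{G(R)}=:\lambda .$$

If $\lambda=0$, which includes the case $\rho=0$, the second derivative is $1/G(R)-1/G(\rho)<0$. Otherwise it is $M(R)-M(\rho)$, where

$$M(r)=\frac1{G(r)}-\lambda^2\frac{G'(r)}r .$$

The inequality $|\lambda|G(r)\le r$ holds at $r=\rho$ and at $r=R$. By convexity of $G$ it holds throughout $[\rho,R]$. On this interval, therefore,

$$M'(r)=-G'(r)\left(\frac1{G(r)^2}-\frac{\lambda^2}{r^2}\right)-\lambda^2\frac{G''(r)}r<0 .$$

In both cases the second derivative is negative, which is impossible at a minimum.

For general $G$, take a smooth probability density $\eta$ supported in $[1,2]$, and put

$$G_k(r)=\int_1^2G(r+s/k)\,\eta(s)\,ds+\frac{r+r^2}k .$$

The case already treated applies to $G_k$. Moreover, $G_k\ge G$ and $G_k\to G$ on $(0,\infty)$. The corresponding functions $\varphi_k$ tend to $\varphi$ by dominated convergence, and (3) passes to the limit. □

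A *center* of a finite set $S$ is a point $c$ minimizing $\sum_{x\in S}\ell(x-c)$. Suppose that $\ell(x)=\varphi(|x|)$. Projecting an outside point onto $\operatorname{conv}(S)$ brings it strictly closer to every point of $S$. Hence centers exist, and all of them lie in $\operatorname{conv}(S)$.

We use the standard device of holding the centers fixed while points are reassigned [1, 5]. Choose a center $c_i$ of each $\pi_i$, and put

$$u_{ij}(x)=w_j\ell(x-c_j)-w_i\ell(x-c_i).$$

A cyclic exchange then raises the cost by at most

$$\sum_{m=1}^k u_{i_mi_{m+1}}(x_m). \tag{4}$$

In particular we may take $\Delta_{ij}(x,y)=u_{ij}(x)-u_{ij}(y)$, and we do so from now on.

**LEMMA 2.3.** *Let $\ell$ be admissible, and suppose that $G(0+)>0$ or that all weights are $1$. If $\pi$ is optimal, $i\ne j$, and $y\in\pi_j$, then $u_{ij}$ is not constant on $\operatorname{conv}(\pi_i)\cup\{y\}$.*

*Proof.* Suppose that it is constant, and write $a=c_i$, $b=c_j$. Interchanging $y$ with any $x\in\pi_i$ costs nothing when the centers are held fixed. By optimality, $a$ is therefore also a center of $(\pi_i\setminus\{x\})\cup\{y\}$.

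If $G(0+)>0$, then $\ell$ is differentiable everywhere, and its gradient vanishes only at $0$. The sum of $\nabla\ell(\cdot-a)$ over any set with center $a$ is zero. Hence $\nabla\ell(x-a)=\nabla\ell(y-a)$ for all $x\in\pi_i$. Summing over $\pi_i$ shows that this common vector is zero. Thus $x=y=a$, although the points are distinct.

Now let $G(0+)=0$, with unit weights. If $a=b$, every redistribution of $\pi_i\cup\pi_j$ with the same sizes is optimal, and $a$ is a center of both new parts. This is impossible when the new parts are strictly separated by a hyperplane. So $a\ne b$.

Since $G$ is convex and $G(0+)=0$, the derivative $\varphi'(r)=r/G(r)$ is nonincreasing. Hence $\varphi$ is subadditive. As $a\in\operatorname{conv}(\pi_i)$, every $z\in\pi_i\cup\{y\}$ satisfies $u_{ij}(z)=u_{ij}(a)$, which gives

$$\varphi(|z-b|)=\varphi(|z-a|)+\varphi(|a-b|)\ge\varphi(|z-a|+|a-b|).$$

Equality must then hold in the triangle inequality. So all these points lie on the ray that starts at $a$ and points away from $b$. Its endpoint $a$ lies in $\operatorname{conv}(\pi_i)$, hence in $\pi_i$. But then $a$ is a center of $(\pi_i\setminus\{a\})\cup\{y\}$ and lies outside the convex hull of that set, a contradiction. □

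For the converse we construct problems with prescribed optima. Given weights $w_1,w_2$, points $a,b$, and a number $t$, put

$$h(x)=w_1\ell(x-a)-w_2\ell(x-b),\qquad U=\{h<t\},\qquad V=\{h>t\}. \tag{5}$$

We always require $h(a)<t<h(b)$.

**LEMMA 2.4.** *Let $\ell$ be any loss, and let $P\subset U$ and $Q\subset V$ be finite. Then some two-part problem with weights $w_1,w_2$ has a unique optimal partition $\pi$, and this partition satisfies $P\subset\pi_1$ and $Q\subset\pi_2$. Consequently, if every two-part problem with these weights has a nested optimum, then*

$$U\cap\operatorname{conv}(V)=\emptyset\quad\text{or}\quad V\cap\operatorname{conv}(U)=\emptyset. \tag{6}$$

*Proof.* Note that $\ell(z)\to0$ implies $z\to0$, because $\ell(z)\ge\min_{|v|=\delta}\ell(v)>0$ for $|z|\ge\delta$.

Let $N$ be large. Form $\pi_1$ by adding to $P$ another $2N$ points $x$ with $\ell(x-a)\le1/N$. Form $\pi_2$ by adding to $Q$ another $N$ points $x$ with $\ell(x-b)\le1/N$. As $N\to\infty$, the added points approach $a$ and $b$ uniformly, and $F(\pi)$ stays bounded. Let $\sigma$ be an optimal partition of $\pi_1\cup\pi_2$ with the shape of $\pi$. Choose $c_1,c_2$ with

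$$S:=\sum_{i=1}^2w_i\sum_{x\in\sigma_i}\ell(x-c_i)\le F(\sigma)+\frac1N .$$

Then $S$ is bounded as well.

The part $\sigma_1$ contains at least $N-\#Q$ of the points added near $a$. One of them has $\ell(x-c_1)=O(1/N)$, so $c_1\to a$. Each point added near $b$ that lies in $\sigma_1$ contributes $w_1\ell(b-a)+o(1)$ to $S$. All but boundedly many of the points added near $b$ therefore lie in $\sigma_2$, and so $c_2\to b$.

It follows that for some fixed $\eta>0$ and all large $N$, the function $w_1\ell(\cdot-c_1)-w_2\ell(\cdot-c_2)$ is at most $t-\eta$ on $\pi_1$ and at least $t+\eta$ on $\pi_2$. If $\sigma\ne\pi$, passing from $\sigma$ to $\pi$ moves the same positive number of points in each direction. Hence $F(\pi)\le S-2\eta<F(\sigma)$, a contradiction.

Finally, suppose that (6) fails. Since $U$ and $V$ are open, we can choose $P$ and $Q$ so that each has a point in the interior of the convex hull of the other. The unique optimum is then not nested. □

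**THEOREM 2.5.** *Let $d\ge2$, let $\ell$ be a loss, and let $F$ be given by* (1) *with unit weights. The following are equivalent.*

(a) *For every finite $X\subset\mathbb R^d$ and every shape with two parts, some optimal partition is nested.*

(b) *For every finite $X\subset\mathbb R^d$ and every shape, every optimal partition is acyclic.*

(c) *The loss $\ell$ is admissible.*

*Proof.* Clearly (b) implies (a).

Assume (c), and let $\pi$ be optimal. The centers are distinct by Lemma 2.3. We apply Theorem 2.1 with the half-spaces $C_{ij}=\{u_{ij}\ge0\}$. Condition (A) follows from (4). In (B) we have $K=\{u_{ij}\ge u_{ij}(y)\}$, which is convex by Lemma 2.2. On its boundary $u_{ij}$ equals $u_{ij}(y)$, so Lemma 2.3 gives the last clause of (B).

It remains to see that $y$ is not interior to $K$. If $y$ is off the ray from $c_i$ through $c_j$, a small rotation of $y$ about $c_i$ toward $c_j$ lowers $u_{ij}$. If $y$ is on that ray, it lies between $c_i$ and the midpoint of $[c_i,c_j]$, and a small step toward $c_j$ lowers $u_{ij}$. This proves (b).

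Now assume (a). We derive (c) in three steps, using only (6).

*Step 1: $\ell$ is radial in suitable coordinates.* We adapt the classical reflection argument for the fact that a norm with flat bisectors is Euclidean (see [8, 11] for that fact). Put

$$g(x,v)=\ell(x+v)-\ell(x-v).$$

This function is symmetric in its two arguments and odd in each.

Fix $v\ne0$, and use (5) with $a=-v$, $b=v$, $t=0$. Then $U=-V$, so both alternatives in (6) hold. The set $U$ contains $-sv$ for all $s>0$ and is disjoint from the open set $\operatorname{conv}(V)$. Thus $0\notin\operatorname{conv}(V)$. Some linear functional is therefore positive on $V$ and negative on $U$. Its kernel $H_v$ does not contain $v$, and $g(\cdot,v)$ vanishes on $H_v$. Also, $g(\cdot,v)$ cannot take both signs on a ray from $0$. By the symmetry of $g$,

$$\pm g(x,v)>0\quad\Longrightarrow\quad\pm g(x,sv)\ge0\ \text{ for all }s>0. \tag{7}$$

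Let $x\in H_v$, so that $x+v\ne0$. For $0<\delta<1/2$ put $x^\pm=x\pm\delta(x+v)$ and $v^\pm=v\pm\delta(x+v)$. Then

$$x^\pm-v^\pm=x-v,\qquad x^\pm+v^\pm=(1\pm2\delta)(x+v).$$

Strict increase along rays gives $\pm g(x^\pm,v^\pm)>0$. Applying (7) and letting $\delta\to0$, we get $g(x,sv)=0$ for all $s>0$. Hence $\ell$ is invariant under the linear map $T_v$ that fixes $H_v$ pointwise and sends $v$ to $-v$.

For small $m>0$, the set $B=\{\ell\le m\}$ is a compact neighborhood of $0$. Each $T_v$ preserves $B$ and preserves volume. So the positive definite matrix $W=\int_Bxx^{\mathsf T}dx$ satisfies $T_vWT_v^{\mathsf T}=W$. In the coordinates $W^{-1/2}x$, the maps $T_v$ are orthogonal, and they comprise all reflections in hyperplanes through $0$. In these coordinates $\ell(x)=\Phi(|x|^2)$, with $\Phi$ continuous and strictly increasing.

*Step 2: $\Phi$ is concave.* From here on we work in a coordinate plane, with $a=(-\varepsilon,0)$ and $b=(\varepsilon,0)$, $\varepsilon>0$. Thus

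$$h(\xi,s)=\Phi\big((\xi+\varepsilon)^2+s^2\big)-\Phi\big((\xi-\varepsilon)^2+s^2\big).$$

Fix $0<\xi<\varepsilon$, and suppose that $h(\xi,s_0)<h(\xi,s_1)$ for some $0\le s_0<s_1$. Since $h(\xi,0)<h(b)$, we may assume that $h(\xi,s_0)<h(b)$, replacing $s_0$ by $0$ if necessary. Choose $t$ with

$$0<h(\xi,s_0)<t<\min\{h(\xi,s_1),h(b)\}.$$

The point $(\xi,s_0)\in U$ lies between the points $(\xi,\pm s_1)\in V$. On the other hand, $U$ contains the whole line $\{0\}\times\mathbb R$ and a point $(\xi',s_0)$ with $\xi'>\xi$. So $(\xi,s_1)\in\operatorname{conv}(U)$, contradicting (6).

Thus $h(\xi,s)$ is nonincreasing in $s\ge0$. Letting $\xi\to\varepsilon$ shows that $\Phi(\theta+4\varepsilon^2)-\Phi(\theta)$ is nonincreasing in $\theta\geq0$, for every $\varepsilon$. Hence $\Phi$ is midpoint concave and, being continuous, concave.

Let $\Phi'$ denote the right derivative, and put $G(r)=1/(2\Phi'(r^2))$. This function is positive, finite, nondecreasing, and right-continuous on $(0,\infty)$. Formula (2) holds with $\varphi(r)=\Phi(r^2)$.

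*Step 3: $G$ is convex.* Keep $a$ and $b$ as in Step 2. For real $\alpha,\beta$ and small $\tau>0$, use (5) with $w_1=1+\tau\alpha$, $w_2=1$, and $t=\tau\beta$. The present proof uses only $\alpha=0$. Other values will be needed in Section 3, where (6) is available for all weights.

Let $D$ be the set of $s\in\mathbb R$ such that $\Phi$ is differentiable at $\varepsilon^2+s^2$. It is symmetric about $0$ and has countable complement. For $s\in D$,

$$\lim_{\tau\to0}\frac{h(\tau\xi,s)-t}{\tau}=4\varepsilon\,\Phi'(\varepsilon^2+s^2)\,\big(\xi-\gamma(s)\big),\qquad
\gamma(s)=\frac{\beta-\alpha\Phi(\varepsilon^2+s^2)}{4\varepsilon\,\Phi'(\varepsilon^2+s^2)}. \tag{8}$$

So for small $\tau$, the point $(\tau\xi,s)$ lies in $U$ if $\xi<\gamma(s)$ and in $V$ if $\xi>\gamma(s)$.

Suppose that $\gamma$ violates the convexity inequality at points $s_0<s_1<s_2$ of $D$. For small $\delta>0$, the segment joining $(\gamma(s_0)+\delta,s_0)$ and $(\gamma(s_2)+\delta,s_2)$ contains a point $(\xi,s_1)$ with $\xi<\gamma(s_1)$. The map $(\xi,s)\mapsto(\tau\xi,s)$ is linear, so $U\cap\operatorname{conv}(V)\ne\emptyset$ for all small $\tau$. In the same way, a violation of concavity gives $V\cap\operatorname{conv}(U)\ne\emptyset$ for all small $\tau$. By (6),

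$$\gamma\text{ is convex on }D\text{ or concave on }D. \tag{9}$$

Take $\alpha=0$ and $\beta=2\varepsilon$, so that $\gamma(s)=G(\sqrt{\varepsilon^2+s^2})$. This function is even and nondecreasing in $|s|$. If it is concave on $D$, it is therefore constant on $D$. So it is convex on $D$ in either case.

Given $0<r_0<r_1<r_2$, apply the convexity inequality to points $s_k\in D\cap(r_k,r_k+\varepsilon)$, and let $\varepsilon\to0$. Right continuity gives the convexity inequality for $G$ at $r_0,r_1,r_2$. This proves (c). □

The restriction to half-spaces is essential to this use of Theorem 2.1. The function $u$ of Lemma 2.2 satisfies $u(a+b-x)=-u(x)$. If all its superlevel sets were convex, all its sublevel sets would be convex too. Were this so for all $a,b$, Step 3 would make $G$ constant, and the loss would be quadratic.

For additive costs $F(\pi)=\sum_i f(\pi_i)$, Boros and Hwang asked whether the existence of nested optima for two parts implies their existence for more parts [4, Section 4, question (i)]. This holds on the line [10]. By Theorem 2.5 it holds for unit-weight costs (1) when the hypothesis is made for all finite sets. We now show that it fails for general costs on a given ground set. Related negative results on the sortability of vector partitions appear in [6, 9].

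**THEOREM 2.6.** *There are a set $X$ of $24$ points in the plane and a function $f$ on its subsets with the following properties. For $F(\pi)=\sum_if(\pi_i)$, every two-part shape problem on every subset of $X$ has a nested optimum. No optimal partition of $X$ into three parts is nested, whether the shape is free or is prescribed as $(7,8,9)$.*

*Proof.* Read subscripts modulo $3$. Take $20$ points on the unit circle, including the disjoint vertex sets $T_1,T_2,T_3$ of three equilateral triangles. Choose $v_i\in T_i$. Add the origin $o$ and the three points $z_i=(1-\delta)v_{i+1}$. For small $\delta>0$,

$$z_i\notin\operatorname{conv}(X\setminus\{z_i,v_{i+1}\}). \tag{10}$$

Put $P_i=T_i\cup\{z_i\}$ and $(n_1,n_2,n_3)=(7,8,9)$. Define $f(S)=-\#(S\cap P_i)$ if $\#S=n_i$, and $f(S)=0$ for all other sizes.

The minimum cost of a partition into three parts is $-12$. It is attained exactly when, after renumbering, $\#\pi_i=n_i$ and $P_i\subset\pi_i$ for all $i$. Let $\pi_j$ be the part containing $o$. Then $o$ is interior to $\operatorname{conv}(\pi_{j-1})$, and $z_{j-1}\in\pi_{j-1}$ is interior to $\operatorname{conv}(\pi_j)$. So $\pi$ is not nested.

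Now split $Y\subset X$ into parts $S,S'$ of given sizes. Up to interchanging $S$ and $S'$, there are three cases.

*Case* i. The sizes are equal, or neither belongs to $\{7,8,9\}$. All splits cost the same, and we split $Y$ by a line.

*Case* ii. $\#S=n_i$ and $\#S'\notin\{7,8,9\}$. Put the points of $Y\cap(T_i\cup\{o,z_1,z_2,z_3\})$, at most seven in number, into $S$, and complete arbitrarily. The split is optimal. Since $S'$ lies on the circle, it misses $\operatorname{conv}(S)$.

*Case* iii. $\#S=n_i$ and $\#S'=n_{i+1}$. Put $Y\cap(P_i\cup\{o,z_{i+2}\})$ into $S$ and $Y\cap(P_{i+1}\cup\{v_{i+2}\})$ into $S'$, and complete arbitrarily. The split is optimal. The only point of $S'$ that can be off the circle is $z_{i+1}$, and it misses $\operatorname{conv}(S)$ by (10). □

## 3. Applications to clustering

Throughout this section $d\ge2$, and the weights are $1$ unless stated otherwise. The most common clustering criteria sum a power of the distance to the center. For the exponents $2$ and $1$, optimal clusters are known to be separated by hyperplanes and hyperboloids, respectively [1, 5]. Theorem 2.5 decides the question for all exponents and all norms.

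**COROLLARY 3.1.** *Let $\ell(x)=\|x\|^q$, where $\|\cdot\|$ is a norm and $q>0$. If the norm comes from an inner product and $q\in(0,1]\cup\{2\}$, every optimal shape-partition is acyclic. In all other cases, some two-part problem has no nested optimum.*

*Proof.* Admissibility forces the unit ball to be an ellipsoid. In that case $G$ is a positive multiple of $r^{2-q}$. This function is convex and nondecreasing exactly when $q\le1$ or $q=2$. □

Thus nestedness holds for Euclidean medians and for means, but fails for every exponent between them.

In robust statistics, $1/G(r)=\varphi'(r)/r$ is known as the weight function of the loss. Many standard losses are admissible.

**COROLLARY 3.2.** *Every optimal shape-partition is acyclic for each of the following losses $\varphi(\lvert x\rvert)$.*

| Loss | $\varphi(r)$ | $G(r)$ |
|---|---|---|
| Huber | $r^2/2$ for $r\le1$; $r-1/2$ for $r\ge1$ | $\max(1,r)$ |
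| pseudo-Huber | $\sqrt{1+r^2}-1$ | $\sqrt{1+r^2}$ |
| Fair | $r-\log(1+r)$ | $1+r$ |
| log-cosh | $\log\cosh r$ | $r\coth r$ |
| Cauchy | $\frac12\log(1+r^2)$ | $1+r^2$ |
| Geman–McClure | $r^2/(2+2r^2)$ | $(1+r^2)^2$ |
| Welsch | $\frac12(1-e^{-r^2})$ | $e^{r^2}$ |

*Proof.* Each listed $G$ extends to an even convex function on $\mathbb R$, and so is nondecreasing on $(0,\infty)$. For log-cosh, convexity follows from $(r\coth r)''=2(r\coth r-1)/\sinh^2r\ge0$. □

Theorem 3.1 of [4] gives nestedness for the quadratic loss with arbitrary weights. Exactly one other family of losses shares this property.

**THEOREM 3.3.** *For a loss $\ell$, the following are equivalent.*

(a) *Every two-part shape problem, with any positive weights, has a nested optimum.*

(b) *Every optimal shape-partition, with any positive weights, is acyclic.*

(c) *$\ell(x)=|Ax|^2$ or $\ell(x)=\lambda(1-e^{-|Ax|^2})$, with $A$ invertible and $\lambda>0$.*

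*Proof.* Again (b) implies (a). Assume (a). By Theorem 2.5, $\ell$ is admissible. So $\Phi$ is continuously differentiable on $(0,\infty)$, and $D=\mathbb R$. Now (9) holds for all $(\alpha,\beta)$.

On the circle $\alpha^2+\beta^2=1$, the pairs for which $\gamma$ is convex form a closed set, and so do those for which it is concave. These two sets are antipodal and cover the circle. By connectedness they meet. At a common point $\gamma$ is affine and even, hence equal to a constant $\gamma_0$. This means that

$$\beta-\alpha\Phi(\theta)=4\varepsilon\gamma_0\,\Phi'(\theta)\qquad(\theta>\varepsilon^2).$$

Here $\gamma_0\ne0$, since $\Phi$ is strictly increasing and $(\alpha,\beta)\ne(0,0)$. Therefore $\Phi'(\theta)=\mu e^{-\kappa\theta}$ on $(\varepsilon^2,\infty)$. These intervals overlap, so $\mu$ and $\kappa$ do not depend on $\varepsilon$. Since $\Phi$ is increasing and concave, $\mu>0$ and $\kappa\ge0$. Integration gives (c).

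Assume (c), with $A=I$ and $\lambda=1$, and let $\pi$ be optimal. We apply Theorem 2.1. In both cases below, $K=\{u_{ij}\ge u_{ij}(y)\}$. Since $G(0+)>0$, Lemma 2.3 shows that $u_{ij}$ is nonconstant and gives the last clause of (B).

For the quadratic loss, number the parts so that $w_1\ge\cdots\ge w_p$. Take $C_{ij}=\mathbb R^d$ for $i<j$ and $C_{ij}=\emptyset$ for $i>j$. Every cycle has an ascending step, so (A) is vacuous. For $i<j$, the function $u_{ij}$ is a nonconstant concave polynomial. It has convex superlevel sets and no local minimum, so (B) holds.

For the Welsch loss, put

$$v_{ij}(x)=u_{ij}(x)+w_i-w_j=w_ie^{-|x-c_i|^2}-w_je^{-|x-c_j|^2},$$

and take $C_{ij}=\{v_{ij}\ge0\}$. The added constants cancel in (4), so (A) holds. For $t\ge0$, the inequality $v_{ij}(x)\ge t$ is equivalent to

$$w_j\,e^{|x-c_i|^2-|x-c_j|^2}+t\,e^{|x-c_i|^2}\le w_i. \tag{11}$$

The first exponent is affine in $x$, so the left side is convex. Hence $C_{ij}$ and $K$ are convex.

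If $y$ were interior to $K$, the left side of (11), with $t=v_{ij}(y)$, would have a local maximum at $y$. Being convex and real analytic, it would equal $w_i$ everywhere. Then $v_{ij}$ would be constant, a contradiction. Thus (B) holds. □

In particular, the theorem on weighted medians on the line [4, Theorem 3.6] does not extend to any norm in dimension $d\ge2$.

Finally, we compare nestedness with the separation properties of [2] and [7]. Call a partition *sphere-separable* if for any two parts there is a nonzero polynomial of the form $q(x)=\mu|x|^2+\langle v,x\rangle+\nu$ with $q\le0$ on one part and $q\ge0$ on the other. We allow points on the separating surface, so the negative assertions below also apply to strict separation.

**THEOREM 3.4.** *Let $\ell(x)=\varphi(|x|)$ be a loss.*

(a) *Every two-part shape problem has a consecutive optimum if and only if $\varphi(r)=\lambda r^2$ for some $\lambda>0$.*

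(b) *Every two-part shape problem has a sphere-separable optimum if and only if $\varphi(r)=\lambda r^2$ or $\varphi(r)=\lambda\log(1+\kappa r^2)$ for some $\lambda,\kappa>0$.*

*Proof.* Sufficiency in (a) is [4, Corollary 3.2]. For sufficiency in (b), optimality gives a number $t$ with $u_{12}\ge t$ on $\pi_1$ and $u_{12}\le t$ on $\pi_2$. For the quadratic loss, $u_{12}-t$ is affine. For the logarithmic loss, it has the sign of

$$1+\kappa|x-c_2|^2-e^{t/\lambda}\big(1+\kappa|x-c_1|^2\big).$$

Neither polynomial is identically zero, by Lemma 2.3.

For necessity in (a), Lemma 2.4 shows that both intersections in (6) are always empty. Indeed, if one part has a point in the interior of the other's convex hull, the partition is not consecutive. Steps 2 and 3 in the proof of Theorem 2.5 then show that $G$ is convex and that $G(\sqrt{\varepsilon^2+s^2})$ is both convex and concave in $s$, for every $\varepsilon$. So $G$ is constant.

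For necessity in (b), Lemma 2.4 shows that any finite $P\subset U$ and $Q\subset V$ are separated by a polynomial of the stated form. Normalizing the coefficients and using compactness, we obtain a single nonzero $q$ with $q\le0$ on $U$ and $q\ge0$ on $V$.

One of $q$ and $-q$ is convex. If $q$ is convex, it is nonpositive on the open set $\operatorname{conv}(U)$. It is in fact negative there, since otherwise it would vanish on an open set. If $-q$ is convex, then likewise $q>0$ on $\operatorname{conv}(V)$. Hence (6) holds and $\ell$ is admissible. Moreover, $q$ does not vanish at both $a$ and $b$.

Now use (8) with $\alpha=0$ and $\beta=2\varepsilon$. After multiplication by a positive constant, the separating polynomial satisfies

$$q(\tau\xi,s)=m_1(\tau^2\xi^2+s^2)+m_2\xi+m_3s+m_4,$$

where $(m_1,\ldots,m_4)$ is a unit vector depending on $\tau$. Let $\tau\to0$ along a sequence on which this vector converges. The limit polynomial $m_1s^2+m_2\xi+m_3s+m_4$ is nonpositive for $\xi<\gamma(s)$ and nonnegative for $\xi>\gamma(s)$. It therefore vanishes at $\xi=\gamma(s)$ for every $s$. This forces $m_2\ne0$, so $\gamma$ is an even polynomial of degree at most two.

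Thus $G(r)=g_0+g_1r^2$ for $r>\varepsilon$. As $\varepsilon$ is arbitrary, this holds for all $r>0$. We have $g_1\ge0$ by monotonicity, and $g_0>0$ because $G$ is positive and the integral in (2) is finite. Integration gives the two stated families. □

## 4. Some concluding remarks

Restricting the convexity condition of Boros and Hwang to suitable regions gives a criterion that yields acyclicity. For the costs (1) in dimension at least two, it is exact both with unit weights and with arbitrary weights. The acyclicity conclusions carry over to problems with free or bounded part sizes, since an optimum of such a problem is optimal for its own shape. The converses use prescribed sizes. Distinctness of the points is also needed, because two copies of one point have no nested partition into two parts.

Three questions are left open here.

(i) Which losses give nested optima on the line? Admissibility is not necessary there, since a strictly convex loss with unit weights makes each $u_{ij}$ monotone.

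(ii) What replaces (2) when $\ell$ is not even? Step 1 in the proof of Theorem 2.5 depends on that symmetry.

(iii) Can the convex separators of Lemma 2.2 be used to speed up exact clustering? Acyclicity alone does not reduce the search to polynomial size when $d\ge2$, because every partition of points in convex position is acyclic.
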